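\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\A}{\mathcal A}
\newcommand{\lang}{\mathcal L}
\newcommand{\lml}{\mathcal L_{ml}}
\newcommand{\lrec}{\mathcal L_{rec}}
\newcommand{\M}{\hat K}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\imp}{\rightarrow}
\newcommand{\up}{{\uparrow}}
\newcommand{\lag}{\mathsf{lag}}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\prev}{\mathsf{prev}}
\newcommand{\til}{\mathsf{til}}
\newcommand{\Ex}{\mathsf E}
\newcommand{\Wit}{\mathrm{Wit}}
\newcommand{\Ful}{\mathrm{Ful}}
\newcommand{\Seq}{\mathcal S}

\begin{document}

\title{Axiomatisability and decidability of the laws of asynchronous knowledge}
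\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the logic of asynchronous announcements, messages are broadcast and each agent receives them later, in the order of sending. We call a formula a \emph{law} if all its substitution instances are true after every executable history, and we ask which modal logic is formed by the purely epistemic laws. For two or more agents this logic lies strictly between \textbf{KD45} and \textbf{S5}. It is decidable, but as a normal modal logic it has no finite axiomatisation, nor even one of bounded modal depth. We then add the dynamic modalities, for each finite number of agents. With receiving, the laws are decidable for at most two agents and $\Pi^0_1$-complete for three or more. With sending and receiving, they are decidable for one agent and $\Pi^0_1$-complete for two or more. In the $\Pi^0_1$-complete cases the laws have no recursive axiomatisation.
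\end{abstract}

\section{Introduction}

Which principles govern the knowledge of agents who may be behind with their messages? For synchronous communication there is a standard answer. In public announcement logic PAL \cite{Plaza}, an announcement turns an \textbf{S5} model into another one, so knowledge obeys \textbf{S5} whatever has been said before.

Asynchronous announcement logics separate the sending of a message from its reception \cite{KMS,AA}. In \cite{AA}, an agent only imagines histories made of the messages she has received. Balbiani, van Ditmarsch and Lerouvillois \cite{BDL} give an infinitary axiomatisation, for two or more agents, of the set AA$^\ast$ of \emph{always-validities} of this semantics: the formulas true after every executable history. They also discuss whether its epistemic modality should be called knowledge or belief.

Both names have something in their favour. Suppose a jury e-mails its decision to Alice and Bob, and only Bob has opened his mailbox. Whatever Alice knows about the decision is correct. Yet she also `knows' that Bob is still waiting for it. So $K_ap\imp p$ is always valid, while some of its instances are not. To identify the logic of $K_a$ we should therefore look at the formulas all of whose instances are always valid. We call these \emph{laws}. One might expect the epistemic laws to be those of consistent belief, \textbf{KD45}, perhaps with a few axioms relating different agents.

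We show that, with two or more agents, no finite list of axioms will do. The reason is that all the histories the agents imagine use prefixes of one sequence of messages. Hence states that are far apart in the model must agree on the order of past stages, and axioms of bounded depth cannot enforce this. Nevertheless, the epistemic laws are decidable.

We then determine what happens when the dynamic modalities are added:
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
Laws of & one agent & two agents & three or more\\
\hline
knowledge & decidable & decidable & decidable\\
knowledge, receiving & decidable & decidable & $\Pi^0_1$-complete\\
knowledge, receiving, sending & decidable & $\Pi^0_1$-complete & $\Pi^0_1$-complete\\
\hline
\end{tabular}
\end{center}
The numbers of messages received by two agents form a grid. The knowledge modality of a third agent quantifies over this grid. Without a third agent, one can quantify over it by sending a message and asking at which moments it could have been sent. In the remaining cases the problem can be expressed in monadic second-order logic on a line.

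Section \ref{secLogic} recalls the logic and states the results. Section \ref{secFrames} gives a Kripke semantics for the laws without sending, and Section \ref{secNFA} uses it to rule out a finite axiomatisation. Sections \ref{secUndec}, \ref{secDec} and \ref{secOne} establish the table. Section \ref{secComp} discusses related work and the origin of the methods.

\section{Asynchronous announcements and their laws}\label{secLogic}

The syntax and semantics in this section are those of \cite{BDL}.

\subsection{Syntax}

\begin{definition}[Languages]
Fix a countably infinite set $P$ of atoms and a finite non-empty set $\A$ of agents. The language $\lang$ is given by
\[
\phi ::= p \mid \top \mid \lnot\phi \mid (\phi\lor\phi)\mid \M_a\phi \mid \dia{\phi}\phi\mid\dia a\phi .
\]
The fragment without sending modalities $\dia\phi$ is $\lrec$. The fragment that also lacks the reception modalities $\dia a$ is $\lml$.
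\end{definition}

The duals of the three modalities are $K_a$, $[\phi]$ and $[a]$. The \emph{depth} of a formula of $\lrec$ is its nesting depth of epistemic modalities.

For a word $\alpha$ over $\A\cup\lang$, let $|\alpha|_a$ count the occurrences of the letter $a$ and $|\alpha|_!$ the occurrences of formulas, which are the \emph{messages} of $\alpha$. The word is a \emph{history} if $|\beta|_a\le|\beta|_!$ for all its prefixes $\beta$ and all $a$. For histories, $\alpha\vartriangleright_a\beta$ means that the messages of $\beta$ are the first $|\alpha|_a$ messages of $\alpha$ and that $|\beta|_a=|\alpha|_a$. We write $\dia\alpha$ and $[\alpha]$ for the sequences of modalities spelled by $\alpha$.

\subsection{Semantics}

A \emph{model} $M=(W,\sim,V)$ has a non-empty set of states, an equivalence relation $\sim_a$ for each agent, and a valuation $V:P\to\mathcal P(W)$.

\begin{definition}[Semantics]
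Executability $\bowtie$ and truth are defined by simultaneous recursion. We always have $s\bowtie\epsilon$. We have $s\bowtie\alpha a$ iff $s\bowtie\alpha$ and $|\alpha|_a<|\alpha|_!$, and $s\bowtie\alpha\psi$ iff $s\bowtie\alpha$ and $s,\alpha\vDash\psi$. When $s\bowtie\alpha$, the Boolean clauses are classical and
\[
\begin{array}{lcl}
s,\alpha\vDash p&\text{iff}&s\in V(p)\\
s,\alpha\vDash\M_a\phi&\text{iff}&t,\beta\vDash\phi\text{ for some }t\sim_as\text{ and }\beta\text{ with }\alpha\vartriangleright_a\beta,\ t\bowtie\beta\\
s,\alpha\vDash\dia a\phi&\text{iff}&|\alpha|_a<|\alpha|_!\text{ and }s,\alpha a\vDash\phi\\
s,\alpha\vDash\dia\psi\phi&\text{iff}&s,\alpha\vDash\psi\text{ and }s,\alpha\psi\vDash\phi.
\end{array}
\]
A formula is \emph{$\epsilon$-valid} if it is true at every $(s,\epsilon)$ of every model. It is \emph{always valid}, or in AA$^\ast$, if it is true at every $(s,\alpha)$ with $s\bowtie\alpha$.
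\end{definition}

The formula $\lag_{a,j}:=\dia a^j[a]\bot$ says that $a$ has exactly $j$ unread messages. We use the reduction theorem of \cite{AA}; by the appendix of \cite{BDL}, it applies to the present semantics.

\begin{proposition}[\cite{AA}]\label{propRed}
From $\phi\in\lang$ one can compute a formula of $\lml$ that is true at the same pairs $(s,\epsilon)$ in all models.
\end{proposition}

Multi-agent \textbf{S5} is decidable and has the finite model property \cite{HM}. Hence $\epsilon$-validity is decidable, and a formula true at some $(s,\epsilon)$ is true at such a pair in a finite model.

\subsection{Laws}

\begin{definition}[Law]
For a substitution $\tau:P\to\lang$, the formula $\phi^\tau$ results from replacing each atom $p$ by $\tau(p)$, also inside sending modalities. A formula $\phi$ is a \emph{law} if $\phi^\tau$ is always valid for all $\tau$. It is \emph{realisable} if $\lnot\phi$ is not a law. The set of laws in $\lml$ is denoted $\Lambda_\A$.
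\end{definition}

\begin{example}\label{exT}
Take two states $s,t$ that neither $a$ nor $b$ can distinguish, with $q$ true only at $s$. Then $s,q.b\vDash K_bq\land K_a\lnot K_bq$, because $a$ only imagines the empty history. So $K_ap\imp p$ is not a law.
\end{example}

We can now state the main results. A set of formulas \emph{axiomatises} the least normal modal logic containing it.

\begin{theorem}[No finite axiomatisation]\label{thmNFA}
Let $|\A|\ge2$. No normal modal logic $\Lambda\subseteq\lml$ with $\Lambda_\A\subseteq\Lambda\subseteq\mathrm{AA}^\ast$ is axiomatised by formulas of bounded depth. In particular, $\Lambda_\A$ is not finitely axiomatisable.
\end{theorem}

The interval also contains the logic obtained by allowing only substitutions into $\lml$ in the definition of a law. So the theorem does not depend on that choice.

\begin{theorem}[Decidability]\label{thmClass}
The set $\Lambda_\A$ is decidable. The set of laws in $\lrec$ is decidable if $|\A|\le2$ and $\Pi^0_1$-complete otherwise. The set of laws in $\lang$ is decidable if $|\A|=1$ and $\Pi^0_1$-complete otherwise.
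\end{theorem}

The proofs occupy the next five sections.

\section{Cut frames}\label{secFrames}

We first replace histories by message sequences with reception counters, as in \cite{KMS}. We then describe exactly which sets of counters can occur.

\subsection{From histories to cuts}

A \emph{cut of level $n$} is a vector $c\in[0,n]^\A$, where intervals are intervals of integers. Cuts are ordered componentwise. We write $\bar m$ for the constant vector, $\mathbf e_a$ for the unit vector of $a$, and $\min(c,m)$ for the componentwise minimum of $c$ and $\bar m$. The set $\up_nX$ consists of the cuts of level $n$ that are above some member of $X$. We put $n^-:=\max(n-1,0)$. For a sequence $\sigma$, $|\sigma|$ is its length and $\sigma|m$ is its prefix of length $m$.

The cut of a history $\alpha$ is $(|\alpha|_a)_{a\in\A}$. Given a model and a sequence $\sigma$ of formulas, let $U_\sigma(t)$ be the set of cuts of the histories with message sequence $\sigma$ that are executable at $t$. A \emph{point} of the model is a triple $(t,\sigma,c)$ with $c\in U_\sigma(t)$. The \emph{profile} of $\sigma$ is the sequence of maps $U_{\sigma|0},U_{\sigma|1},\dots,U_\sigma$.

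\begin{lemma}\label{lemCuts}
In every model the following hold.
\begin{enumerate}
\item[(1)] Histories executable at $t$ with the same message sequence $\sigma$ and cut $c$ satisfy the same formulas at $t$. We may thus write $t,\sigma,c\vDash\phi$.
\item[(2)] $U_\epsilon(t)=\{\bar0\}$ and $U_{\sigma\psi}(t)=\up_{|\sigma|+1}\{c\in U_\sigma(t)\mid t,\sigma,c\vDash\psi\}$.
\item[(3)] $t,\sigma,c\vDash\M_a\phi$ iff $\phi$ is true at a point $(u,\sigma|c_a,d)$ with $u\sim_at$ and $d_a=c_a$.
\item[(4)] If $\sigma$ and $\sigma'$ have the same profile, the points $(t,\sigma,c)$ and $(t,\sigma',c)$ satisfy the same formulas.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) follows by induction on formulas. Two such histories have the same $\vartriangleright_a$-successors, and appending the same letter keeps their messages and cuts equal. For (2), an executable history with messages $\sigma\psi$ consists of an executable history with messages $\sigma$ after which $\psi$ is true, then $\psi$, then any receptions that keep all counters at most $|\sigma|+1$. Item (3) restates the definition of $\vartriangleright_a$. Item (4) follows by induction on formulas. For $\M_a$, use (3) and the fact that prefixes of equal length have the same profile. For $\dia\psi$, the induction hypothesis and (2) show that $\sigma\psi$ and $\sigma'\psi$ have the same profile.
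\end{proof}

\begin{definition}[Cut frame]
A \emph{cut frame} of height $N$ consists of a non-empty set $W$ with equivalence relations $\sim_a$, and of sets $U_n(t)$ for $n\le N$ and $t\in W$, such that
\[
U_0(t)=\{\bar0\},\qquad U_{n+1}(t)=\up_{n+1}X_n(t)\ \text{ for some }X_n(t)\subseteq U_n(t).
\]
Its \emph{points} are the triples $(t,n,c)$ with $c\in U_n(t)$, and $n$ is the \emph{level} of the point. The point is \emph{tight} if some coordinate of $c$ equals $n$. We put
\[
(t,n,c)\,R_a\,(u,m,d)\quad\text{iff}\quad t\sim_au\text{ and }m=d_a=c_a.
\]
A \emph{valuation} assigns to each atom an arbitrary set of points. Formulas of $\lrec$ are evaluated with $R_a$ as the relation for $\M_a$, and $\dia a\phi$ is true at $(t,n,c)$ iff $c_a<n$ and $\phi$ is true at $(t,n,c+\mathbf e_a)$. A formula is \emph{valid} in the frame if it is true at all points under all valuations.
\end{definition}

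By Lemma \ref{lemCuts}, a model and a sequence $\sigma$ determine a cut frame, with $U_n=U_{\sigma|n}$. The next lemma therefore applies to models as well. For a cut $d$, let
\[
B_m(d):=\up_m\{\min(d,m^-)\}.
\]

\begin{lemma}\label{lemBox}
In a cut frame, if $d\in U_n(t)$ and $m\le n$, then $[m^-,m]^\A\subseteq B_m(d)\subseteq U_m(t)$. Conversely, for any cut $d$ of level $n$ we have $d\in B_n(d)$, and the sequence $B_0(d),\dots,B_n(d),\emptyset,\dots,\emptyset$ satisfies the conditions on $U_0(t),\dots,U_N(t)$.
\end{lemma}

\begin{proof}
The first inclusion is immediate. We prove the second by induction on $n$, the case $n=0$ being trivial. If $n>0$, some $c\in X_{n-1}(t)$ is below $d$, hence below $d':=\min(d,n-1)$. So $d'$ belongs to both $U_n(t)$ and $U_{n-1}(t)$. This settles $m=n$. For $m<n$, apply the induction hypothesis to $d'$ and note that $B_m(d')=B_m(d)$. For the converse, $B_{m+1}(d)=\up_{m+1}\{\min(d,m)\}$ and $\min(d,m)\in B_m(d)$.
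\end{proof}

\subsection{Realising cut frames}

Given a finite cut frame $\mathcal C$ of height $N$, let $M_{\mathcal C}$ be the model with states $W\times[0,N+1]$, where $(t,i)\sim_a(u,j)$ iff $t\sim_au$, and where each state $x$ is named by an atom $w_x$ true only at $x$. Each message will eliminate one copy of $W$, so that formulas can read off the counters. The copy $N+1$ is only needed in Section \ref{secOne}.

\begin{lemma}[Realisation Lemma]\label{lemReal}
There is a sequence $\sigma$ of $N$ formulas such that, in $M_{\mathcal C}$:
\begin{enumerate}
\item[(1)] $U_{\sigma|n}(t,i)$ is $U_n(t)$ if $n\le i$, and is empty otherwise.
\item[(2)] For each valuation on $\mathcal C$ there is a substitution $\tau$ such that, for all $\phi\in\lrec$, $\phi^\tau$ is true at a point $((t,i),\sigma|n,c)$ iff $\phi$ is true at $(t,n,c)$.
\item[(3)] If (2) is restricted to $\phi\in\lml$ and to tight points, then $\tau$ can be chosen with values in $\lml$.
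\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathsf{st}_t:=\bigvee_iw_{(t,i)}$, $\mathsf{copy}_i:=\bigvee_tw_{(t,i)}$ and
\[
\mathsf{cut}_d:=\bigwedge_{a\in\A}\Bigl(\M_a\mathsf{copy}_{d_a}\land\bigwedge_{j<d_a}\lnot\M_a\mathsf{copy}_j\Bigr).
\]
Suppose $\sigma|n$ has been defined and (1) holds up to $n$. At a point $((t,i),\sigma|n,c)$, the formula $\M_a\mathsf{copy}_j$ is true iff $j\ge c_a$. Indeed, copies $j<c_a$ have no point with messages $\sigma|c_a$, whereas for $j\ge c_a$ Lemma \ref{lemBox} provides the point $((t,j),\sigma|c_a,\overline{c_a})$. So $\mathsf{cut}_d$ is true there iff $d=c$. If $n<N$, Lemma \ref{lemCuts}(2) shows that (1) holds for $n+1$ when the next message is
\[
\Bigl(\bigvee_{j>n}\mathsf{copy}_j\Bigr)\land\bigvee_{t\in W}\ \bigvee_{c\in X_n(t)}(\mathsf{st}_t\land\mathsf{cut}_c).
\]

For (2), fix an agent $a$. Let $\tau(p)$ be the disjunction of $\mathsf{st}_t\land\mathsf{cut}_c\land\lag_{a,n-c_a}$ over the points $(t,n,c)$ at which $p$ is true. This gives the equivalence for atoms. Forgetting the copy index commutes with receptions. It also maps the epistemic successors of a point onto those of its image, since the copy $N$ is never eliminated. The equivalence follows by induction on $\phi$.

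For (3), use only tight points in the disjunction and drop the conjunct $\lag$. The level of a tight point is determined by its cut, and all $R_a$-successors are tight, so the same induction applies.
\end{proof}

\begin{proposition}\label{propRep}
A formula $\phi\in\lrec$ is a law iff it is valid in all finite cut frames.
\end{proposition}

\begin{proof}
A law is valid in these frames by Lemma \ref{lemReal}(2). Conversely, suppose $s,\alpha\vDash\lnot\phi^\tau$. Then $s,\epsilon\vDash\dia\alpha\lnot\phi^\tau$, so by Proposition \ref{propRed} we may assume the model finite. Take the cut frame determined by the messages of $\alpha$, and make each $p$ true where $\tau(p)$ is true. By Lemma \ref{lemCuts}, $\phi$ fails at the point given by $(s,\alpha)$.
\end{proof}

\section{The epistemic laws are not finitely axiomatisable}\label{secNFA}

By Proposition \ref{propRep}, $\Lambda_\A$ is a normal modal logic. If a state $u$ has a point of level at least $m$, then $\Delta(u,m):=(u,m,\bar m)$ is a point by Lemma \ref{lemBox}. These \emph{diagonal} points are reflexive for all agents. Every point has a diagonal $R_a$-successor, and $R_a$ is transitive and Euclidean. The cut frames of height $0$ are the \textbf{S5} frames. Hence
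\[
\mathbf{KD45}\subseteq\Lambda_\A\subseteq\mathbf{S5}.
\]
For the rest of this section, fix distinct agents $a$ and $b$. Both inclusions are then strict: the diagonal points make $\M_a(K_bp\imp p)$ a law, and Example \ref{exT} excludes $K_ap\imp p$.

Let $\Box\phi:=\bigwedge_{e\in\A}K_e\phi$, let $\Diamond$ be its dual, and let $\Box^{\le k}\phi:=\bigwedge_{j\le k}\Box^j\phi$. Define
\begin{align*}
\unif&:=\bigwedge_{e\in\A}\bigl((K_ep\lor K_e\lnot p)\land(K_eq\lor K_e\lnot q)\land(\lnot p\imp K_e\lnot p)\bigr)\\
\prev(\chi)&:=K_ap\land\M_aK_b\lnot p\land K_aK_b(p\lor\chi)\\
\lambda_k&:=\lnot\bigl(\Box^{\le k+3}\unif\land\prev(q)\land\M_a\Diamond^k\prev(\lnot q)\bigr).
\end{align*}
Informally, $\unif$ makes $p$ and $q$ depend only on the level, and $\prev(\chi)$ implies that $\chi$ held at the last level at which $p$ was false. So $\lambda_k$ says that states $k$ steps apart cannot disagree about that level.

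\begin{lemma}\label{lemLambda}
Every $\lambda_k$ is a law.
\end{lemma}

\begin{proof}
For a point $z$, let $z[e:=m]$ result from changing its $e$-coordinate to $m$. Upward closure gives the following. If $z'R_gz$, $e\ne g$, and $m$ lies between the $e$-coordinate and the level of $z$, then
\begin{equation}\label{eqRaise}
z'\;R_g\;z[e:=m]\;R_e\;\Delta(u,m),\quad\text{where $u$ is the state of $z$.}
\end{equation}

Suppose $\lambda_k$ is false at a point $x$ of a cut frame. There is $y=(t,n,d)$ with $xR_ay$ and $y\vDash K_b\lnot p$. There is also a path
\[
x\;R_{e_0}\;x_0\;R_{e_1}\;x_1\cdots x_k\;R_{e_{k+1}}\;x_{k+1},\qquad e_0=e_{k+1}=a,
\]
with $x_k\vDash\prev(\lnot q)$ and $x_{k+1}\vDash p\land K_b\lnot p$. Let $x_j$ have state $t_j$ and level $n_j$, so that $n=n_0\ge n_1\ge\dots\ge n_{k+1}$. Since $\unif$ propagates $\lnot p$ along the path, every $x_j$ satisfies $p$.

Let $d_b\le m\le n_j$. By \eqref{eqRaise}, $\Delta(t,m)$ is reached from $x$ in two steps. From there runs the path $\Delta(t,m),\Delta(t_0,m),\dots,\Delta(t_j,m)$. All its points are reflexive, and all except possibly the last are within $k+3$ steps of $x$ and so satisfy $\unif$. Therefore
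\begin{equation}\label{eqAgree}
\Delta(t,m)\text{ and }\Delta(t_j,m)\text{ agree on $p$ and $q$ whenever }d_b\le m\le n_j.
\end{equation}
Now $p$ is true at $\Delta(t,n)$, an $R_a$-successor of $x$, and false at $\Delta(t,d_b)$, an $R_b$-successor of $y$. Let $h$ be the largest number in $[d_b,n]$ such that $p$ is false at $\Delta(t,h)$. Then $h<n$. By \eqref{eqRaise} and $x\vDash K_aK_b(p\lor q)$, we have $\Delta(t,h)\vDash\lnot p\land q$.

We claim that $n_{k+1}>h$. Otherwise choose $j$ with $n_j>h\ge n_{j+1}$, and put $g:=e_j$ and $e:=e_{j+1}$. The $g$-coordinate of $x_j$ is $n_j$ and its $e$-coordinate is $n_{j+1}$, so $g\ne e$. For $n_{j+1}\le m\le h$, let $z_m:=x_j[e:=m]$. By \eqref{eqRaise}, $z_m$ is within $k+1$ steps of $x$, so $z_m$ and its successors satisfy $\unif$. We show $z_m\vDash K_e\lnot p$ by downward induction on $m$.
\begin{itemize}
\item Case $m=h$. The $R_e$-successor $\Delta(t_j,h)$ of $z_h$ falsifies $p$ by \eqref{eqAgree}, and we apply $\unif$.
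\item From $m$ to $m-1$. By Lemma \ref{lemBox} there is a point $z$ with state $t_j$ and level $m$ whose $e$-coordinate is $m$ and whose other coordinates are $m-1$. As $z_mR_ez$, it satisfies $\lnot p$, and hence $K_g\lnot p$. So $p$ is false at $\Delta(t_j,m-1)$. This is an $R_e$-successor of $z_{m-1}$, and we apply $\unif$.
\end{itemize}
For $m=n_{j+1}$ we obtain $x_j\vDash K_e\lnot p$, contradicting $x_{j+1}\vDash p$. This proves the claim.

Finally, let $m$ be the $b$-coordinate of $x_{k+1}$. Then $p$ is false at $\Delta(t_{k+1},m)$, so $m\le h$ by \eqref{eqAgree} and the maximality of $h$. By \eqref{eqRaise},
\[
x_k\;R_a\;x_{k+1}[b:=h]\;R_b\;\Delta(t_{k+1},h).
\]
The last point satisfies $\lnot p\land q$ by \eqref{eqAgree}. This contradicts $x_k\vDash K_aK_b(p\lor\lnot q)$.
\end{proof}

We now build frames that locally look like cut frames, but whose two ends disagree about the preceding level.

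\begin{definition}[The frame $\mathfrak F_\delta$]
Let $\delta\ge1$ and $k:=2\delta+3$. On $[0,k]$, let $\sim_a$ pair $2i$ with $2i+1$ and let $\sim_b$ pair $2i+1$ with $2i+2$. All remaining classes, for all agents, are singletons. Put $S(t):=\{0\}$ for $t\le1$, $S(t):=\{1\}$ for $t\ge k-1$, and $S(t):=\{0,1\}$ otherwise. The Kripke frame $\mathfrak F_\delta$ has two kinds of points:
\begin{itemize}
\item \emph{upper} points $(t,d)$, where $d\in(\{\star\}\cup S(t))^\A$ has some coordinate $\star$;
\item \emph{lower} points $[i,B]$, where $i\in\{0,1\}$ and $\emptyset\ne B\subseteq\A$.
\end{itemize}
Let $\mathrm{Up}_e(t)$ be the set of upper points $(u,d)$ with $u\sim_et$ and $d_e=\star$, and let $\mathrm{Low}_e(i):=\{[i,B]\mid e\in B\}$. The sets of $R_e$-successors are
\[
R_e(t,d):=\begin{cases}\mathrm{Up}_e(t)&\text{if }d_e=\star\\ \mathrm{Low}_e(d_e)&\text{otherwise,}\end{cases}
\qquad
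R_e[i,B]:=\begin{cases}\mathrm{Low}_e(i)&\text{if }e\in B\\ \mathrm{Low}_e(1-i)&\text{otherwise.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lemFail}
The formula $\lambda_{2\delta+3}$ is not valid in $\mathfrak F_\delta$.
\end{lemma}

\begin{proof}
Make $p$ true exactly at the upper points and $q$ exactly at the points $[0,B]$. Both atoms are constant on each successor set, and lower points have only lower successors. So $\unif$ holds everywhere. The $\sim_a$-classes of $0$ and $k$ are $\{0,1\}$ and $\{k-1,k\}$. Hence $(0,\bar\star)\vDash\prev(q)$ and $(k,\bar\star)\vDash\prev(\lnot q)$. The points $(t,\bar\star)$ are reflexive and form a path of length $k$. So $\lambda_k$ is false at $(0,\bar\star)$.
\end{proof}

\begin{lemma}\label{lemLocal}
Let $\phi\in\lml$ have depth at most $\delta$. If $\phi$ is true at all tight points of all finite cut frames under all valuations, then $\phi$ is valid in $\mathfrak F_\delta$.
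\end{lemma}

\begin{proof}
Let $N:=\delta+3$. Consider the cut frame on $[0,k-2]$ with the restrictions of the relations $\sim_e$ and with
\[
U_m(t):=[m^-,m]^\A\quad(m<N),\qquad U_N(t):=[N-|S(t)|,N]^\A.
\]
Put $\iota(N):=\star$ and $\iota(m):=(N-1-m)\bmod 2$ for $m<N$. For $t\le k-2$ we have $0\in S(t)$, so $\iota$ maps $[N-|S(t)|,N]$ bijectively onto $\{\star\}\cup S(t)$. Define $f$ on tight points by
\[
f(t,N,c):=(t,\iota\circ c),\qquad f(t,m,c):=[\iota(m),\{e\mid c_e=m\}]\quad(m<N).
\]
For $j\le\delta$, call a tight point $z=(t,m,c)$ \emph{$j$-interior} if $t\le k-2-j$ and all coordinates of $c$ are at least $j$. Let $z$ be $j$-interior with $j\ge1$. Its successors are $(j-1)$-interior, because a step changes the state by at most one, and the coordinates of an $R_e$-successor are at least $\min(c_e-1,N-2)$. Moreover, $f$ maps $R_ez$ onto $R_ef(z)$:
\begin{itemize}
\item If $c_e=N$, the whole $\sim_e$-class of $t$ lies in $[0,k-2]$. So both sets are $\mathrm{Up}_e(t)$.
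\item If $c_e<N$, the image of $R_ez$ is $\mathrm{Low}_e(\iota(c_e))$, as $c_e\ge1$. This set is $R_ef(z)$: directly if $m=N$, and because $c_e\in\{m-1,m\}$ if $m<N$.
\end{itemize}
Pull back any valuation on $\mathfrak F_\delta$ along $f$. By induction on $j$, a $j$-interior point and its image satisfy the same formulas of depth at most $j$. So $\phi$ holds, under every valuation, at the images of the $\delta$-interior points. These include all lower points, which come from levels $N-1$ and $N-2$, and all upper points with $t\le\delta+1$. The remaining points are covered by the automorphism of $\mathfrak F_\delta$ that sends $t$ to $k-t$ and exchanges the lower labels $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmNFA}]
Suppose $\Lambda$ is axiomatised by formulas of depth at most $\delta$, where $\delta\ge1$. All their $\lml$-instances are in $\Lambda\subseteq\mathrm{AA}^\ast$. By Lemma \ref{lemReal}(3), the axioms satisfy the hypothesis of Lemma \ref{lemLocal}. So they are valid in $\mathfrak F_\delta$, and hence so is all of $\Lambda$. But $\lambda_{2\delta+3}\in\Lambda_\A\subseteq\Lambda$ by Lemma \ref{lemLambda}. This contradicts Lemma \ref{lemFail}.
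\end{proof}

\section{Undecidable cases}\label{secUndec}

A formula $\phi$ is a law iff $[\alpha]\phi^\tau$ is $\epsilon$-valid for all words $\alpha$ and all substitutions $\tau$ for its finitely many atoms. By Proposition \ref{propRed}, this is a $\Pi^0_1$ condition.

For hardness we use a standard $\Sigma^0_1$-complete problem, the tiling of a finite rectangle (see \cite{vEB}). An instance consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and tiles $\kappa_0,\kappa_1\in T$. A solution is a map $f:[0,w]\times[0,h]\to T$, for some $w,h$, with $f(0,0)=\kappa_0$ and $f(w,h)=\kappa_1$, such that all pairs $(f(x,y),f(x+1,y))$ are in $\mathit{Hor}$ and all pairs $(f(x,y),f(x,y+1))$ are in $\mathit{Ver}$.

Fix an instance and distinct agents $a,b$, and take an atom $p_\kappa$ for each tile. Let $\til$ be the conjunction over $\kappa\in T$ of
\[
p_\kappa\imp\bigwedge_{\kappa'\ne\kappa}\lnot p_{\kappa'}\land[a]\!\!\bigvee_{(\kappa,\kappa')\in\mathit{Hor}}\!\!p_{\kappa'}\land[b]\!\!\bigvee_{(\kappa,\kappa')\in\mathit{Ver}}\!\!p_{\kappa'}\land([a]\bot\land[b]\bot\imp p_{\kappa_1}).
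\]

\begin{lemma}\label{lemTil}
\begin{enumerate}
\item[(1)] If there is a solution on $[0,w]\times[0,h]$, then for some $\tau$ the formulas $\til^\tau$ and $\lag_{a,w}\land\lag_{b,h}\imp\tau(p_{\kappa_0})$ are always valid.
\item[(2)] If $\tau(p_{\kappa_0})$ is true at a point $(t,\sigma,c)$, and $\til^\tau$ is true at all points $(t,\sigma,c+x\mathbf e_a+y\mathbf e_b)$ with $x,y\ge0$, then there is a solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), put $\tau(p_\kappa):=\bigvee_{f(x,y)=\kappa}(\lag_{a,w-x}\land\lag_{b,h-y})$. A reception by $a$ increases $x$ by one, and a reception by $b$ increases $y$ by one. So $\til^\tau$ holds because $f$ is a solution. For (2), the points in question are indexed by $[0,|\sigma|-c_a]\times[0,|\sigma|-c_b]$. By induction on $x+y$, each satisfies exactly one $\tau(p_\kappa)$. The remaining conjuncts of $\til$ say that the resulting map is a solution.
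\end{proof}

\begin{proposition}\label{propThree}
Let $g$ be a third agent. Then $\M_gp_{\kappa_0}\land K_g\til$ is realisable iff there is a solution.
\end{proposition}

\begin{proof}
Given a solution, take a one-state model and $\sigma=\top^n$ with $n>\max(w,h)$. All cuts of level $n$ belong to $U_\sigma$. The instance from Lemma \ref{lemTil}(1) is therefore true at the cut $\bar n$. Conversely, the set of points that $g$ considers possible is closed under receptions by $a$ and $b$, so Lemma \ref{lemTil}(2) applies.
\end{proof}

With two agents, $K_a$ and $K_b$ each fix one coordinate of the grid. A message can take the place of the third agent. Define
\[
\Ex\theta:=\dia{[b]\theta}\dia a\M_a\dia b\dia b\top.
\]

\begin{lemma}\label{lemE}
Let $(s,\sigma,c)$ be a point with $c_a=c_b=|\sigma|=n$. Then $\Ex\theta$ is true there iff there are $t\sim_as$ and $d\in U_\sigma(t)$ with $d_b<n$ and $t,\sigma,d+\mathbf e_b\vDash\theta$.
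\end{lemma}

\begin{proof}
The message $\psi:=[b]\theta$ is vacuously true at the given point, and it is the next message that $a$ receives. So $\Ex\theta$ is true iff, for some $t\sim_as$, there is $d'\in U_{\sigma\psi}(t)$ with $d'_a=n+1$ and $d'_b<n$. By Lemma \ref{lemCuts}(2), such a $d'$ exists iff $\psi$ is true at some point $(t,\sigma,d)$ with $d_b<n$. At such a point, $\psi$ says that $\theta$ holds at $d+\mathbf e_b$.
\end{proof}

\begin{proposition}\label{propTwo}
The formula $[a]\bot\land[b]\bot\land\Ex p_{\kappa_0}\land\lnot\Ex\lnot\til$ is realisable iff there is a solution.
\end{proposition}

\begin{proof}
Given a solution, use the point and the substitution from the proof of Proposition \ref{propThree}. By Lemma \ref{lemE}, a cut $d$ with $d_a=n-w$ and $d_b=n-h-1$ witnesses the third conjunct, and the fourth holds because $\til^\tau$ is always valid.

Conversely, suppose a $\tau$-instance is true at $(s,\sigma,c)$. Lemma \ref{lemE} gives $t\sim_as$ and $d\in U_\sigma(t)$ such that $\tau(p_{\kappa_0})$ is true at $(t,\sigma,d+\mathbf e_b)$. Every cut of level $|\sigma|$ above $d+\mathbf e_b$ has the form $d'+\mathbf e_b$ with $d'\in U_\sigma(t)$ and $d'_b<|\sigma|$. By Lemma \ref{lemE} it satisfies $\til^\tau$. So Lemma \ref{lemTil}(2) applies.
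\end{proof}

Negating the formulas of Propositions \ref{propThree} and \ref{propTwo} proves the two $\Pi^0_1$-completeness claims of Theorem \ref{thmClass}. In these cases the laws are not recursively enumerable, so they are not the theorems of any effective calculus with finite proofs.

\section{Decidability without sending}\label{secDec}

We reduce realisability to WS1S, the theory of $(\mathbb N,<)$ with quantification over numbers and finite sets, which is decidable \cite{Buchi,Elgot}. The obstacle is that the sets $U_n(t)$ form a relation of arity $|\A|+1$, over which WS1S cannot quantify. Lemma \ref{lemBox} removes it: a state that has to provide only one witness $d$ can be given the sets $B_m(d)$, and these are described by a tuple of numbers.

Fix $\phi\in\lrec$, of depth $\delta$. Below, $\chi$ ranges over its subformulas.

\begin{definition}[Tables and labellings]
An \emph{$a$-table} $G^a$ consists of a finite set $G^a_\chi\subseteq\mathbb N$ for each subformula $\M_a\chi$. A \emph{table} is a family $G=(G^a)_{a\in\A}$. A \emph{labelling of level $m$} assigns a subset of $[0,m]^\A$ to each atom of $\phi$. A table and a labelling determine a relation $c\Vdash\chi$ on cuts of level $m$. Atoms are read from the labelling, Boolean clauses are classical, and
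\[
c\Vdash\dia a\chi\ \text{ iff }\ c_a<m\text{ and }c+\mathbf e_a\Vdash\chi,\qquad
c\Vdash\M_a\chi\ \text{ iff }\ c_a\in G^a_\chi.
\]
The labelling is \emph{safe} for $(G,d)$ if, for all subformulas $\M_a\chi$ and all $c\in B_m(d)$ with $c_a=m$, $c\Vdash\chi$ implies $m\in G^a_\chi$.
\end{definition}

We define two kinds of conditions.
\begin{itemize}
\item $\Wit_\chi(G,n,d)$ says that $d$ is a cut of level $n$, and that there are labellings of levels $0,\dots,n$, all safe for $(G,d)$, with $d\Vdash\chi$ under the last one.
\item $\Ful^a_0(G^a)$ always holds. $\Ful^a_{j+1}(G^a)$ says that for every subformula $\M_a\chi$ and every $n\in G^a_\chi$ there are a table $H$ and a cut $d$ with $H^a=G^a$, $d_a=n$, $\Wit_\chi(H,n,d)$, and $\Ful^b_j(H^b)$ for all $b\ne a$.
\end{itemize}

\begin{lemma}\label{lemTables}
The formula $\phi$ is realisable iff there are $G,n,d$ such that $\Wit_\phi(G,n,d)$ holds and $\Ful^a_\delta(G^a)$ holds for all $a$.
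\end{lemma}

\begin{proof}
By Proposition \ref{propRep}, realisability is satisfiability in a finite cut frame.

($\Rightarrow$) Take such a frame and valuation. For a state $t$, let $G(t)^a_\chi$ be the set of $m$ such that $\chi$ is true at a point $(u,m,c)$ with $u\sim_at$ and $c_a=m$. The valuation at the points with state $t$ gives a labelling of each level. With these labellings and $G(t)$, the relation $\Vdash$ agrees with truth at those points. By Lemma \ref{lemBox}, if $\chi$ is true at $(t,n,d)$, then $\Wit_\chi(G(t),n,d)$ holds. Since $G(t)^a$ depends only on the $\sim_a$-class of $t$, induction on $j$ gives $\Ful^a_j(G(t)^a)$ for all $t$, $a$ and $j$.

($\Leftarrow$) We construct a finite tree of states. Each state $t$ has a rank, a triple $(G(t),n_t,d_t)$ satisfying some $\Wit_\chi$, and labellings witnessing this. The root has rank $\delta$ and carries the given triple. It \emph{opens} a new equivalence class for every agent. A state created in a $\sim_a$-class opens a new class for every $b\ne a$. We maintain that $\Ful^a_j(G(t)^a)$ holds whenever $t$ has rank $j$ and opens its $\sim_a$-class. If $j=0$, that class is $\{t\}$. If $j>0$, we add to it one new state of rank $j-1$ for each $\chi$ and each $n\in G(t)^a_\chi$, carrying the triple $(H,n,d)$ provided by $\Ful^a_j$.

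Put $U_m(t):=B_m(d_t)$ for $m\le n_t$, and $U_m(t):=\emptyset$ for $n_t<m\le\max_un_u$. By Lemma \ref{lemBox} this is a cut frame. The labellings define a valuation on it.

We show by induction on $\chi$ that $\Vdash$ agrees with truth at the points of every state whose rank is at least the depth of $\chi$. Only the case of $\M_a\chi$, at a point $(t,m,c)$, needs an argument. The $\sim_a$-class of $t$ was opened by $t$ or by its parent, hence by a state whose rank exceeds the depth of $\chi$. So the induction hypothesis applies to all members of the class, and they all have the same $a$-table. If $\M_a\chi$ is true, safety gives $c_a\in G(t)^a_\chi$. Conversely, if $c_a\in G(t)^a_\chi$, the state $u$ created for $\chi$ and $c_a$ provides a successor $(u,c_a,d_u)$ at which $\chi$ is true.

In particular, $\phi$ is true at the point of the root with level $n$ and cut $d$.
\end{proof}

\begin{proposition}\label{propDec}
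Realisability is decidable for $\lml$. If $|\A|\le2$, it is decidable for $\lrec$.
\end{proposition}

\begin{proof}
A table is a fixed tuple of finite sets, a cut is a fixed tuple of numbers, and $c\in B_m(d)$ is first-order definable. Once the conditions $\Wit_\chi$ are expressed in WS1S, the conditions $\Ful^a_j$ are obtained by recursion on $j$, and Lemma \ref{lemTables} becomes a sentence computable from $\phi$.

The labellings of different levels do not constrain each other. So $\Wit_\chi$ says that $d\le\bar n$ and that, for every $m\le n$, there is a safe labelling of level $m$ which makes $d\Vdash\chi$ if $m=n$. It remains to express this quantifier over labellings.
\begin{itemize}
\item Case $\phi\in\lml$. Given $G$, the relation $\Vdash$ at $c$ depends only on the atoms assigned to $c$. The labelling can therefore be chosen separately at each cut. The quantifier becomes a universal quantifier over $c\in B_m(d)$, followed by a finite disjunction over sets of atoms.
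\item Case $|\A|\le2$. The set $Z$ of cuts of level $m$ with some coordinate $m$ is closed under receptions, so safety depends only on the labelling of $Z$. For one agent, $Z$ is a singleton. For two agents, it consists of the cuts $(m,j)$ and $(j,m)$ with $j\le m$. Its labelling is then coded by two subsets of $[0,m]$ per atom, agreeing at $m$. The condition $d\Vdash\chi$ only inspects cuts $d+v$, where the coordinates of $v$ are bounded by the length of $\chi$. The labels of those outside $Z$ are handled by a finite disjunction.\qedhere
\end{itemize}
\end{proof}

\section{Single-agent case}\label{secOne}

It remains to treat the full language when $\A=\{a\}$. Cuts are now numbers, and each non-empty $U_\sigma(t)$ is an interval ending at $|\sigma|$. There is a new difficulty. Atoms cannot be interpreted freely after a message is sent, since no formula distinguishes sequences with the same profile. We first show that, in suitable models, this is the only constraint.

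Let $\mathcal C$ be a finite cut frame of height $N$ in which $\sim_a$ is universal. The \emph{type} of a point $(x,\pi,m)$ of $M_{\mathcal C}$ consists of $x$, the profile of $\pi$, and $m$. The point is \emph{regular} if every map $U$ in that profile satisfies $U(t,i)=U(t,N)=U(t,N+1)$ whenever $U(t,i)\ne\emptyset$.

\begin{lemma}[Separation Lemma]\label{lemSep}
Two regular points of $M_{\mathcal C}$ satisfy the same formulas iff they have the same type.
\end{lemma}

\begin{proof}
One direction is Lemma \ref{lemCuts}(4). Suppose two regular points satisfy the same formulas. The atoms $w_x$ and the formulas $\lag_{a,j}$ show that they have the same state $x=(t,i)$ and the same number of unread messages. After these are received, we have points $(x,\pi,|\pi|)$ and $(x,\pi',|\pi'|)$ that satisfy the same formulas. It suffices to show, by induction on $|\pi|$, that $\pi$ and $\pi'$ then have the same profile.

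For a state $z\ne x$, let $\Ex_z\theta:=\dia{\lnot w_z\lor\theta}\dia a\M_aw_z$. By Lemma \ref{lemCuts}, this formula is true at $(x,\pi,|\pi|)$ iff $\theta$ is true at some point $(z,\pi,m)$. Taking $\theta=\lag_{a,j}$ gives
\begin{equation}\label{eqLag}
|\pi|-j\in U_\pi(z)\quad\text{iff}\quad|\pi'|-j\in U_{\pi'}(z)\qquad\text{for all }j\ge0.
\end{equation}
Choose $y\in\{(t,N),(t,N+1)\}$ different from $x$. By regularity, \eqref{eqLag} for $y$ implies \eqref{eqLag} for $x$. So it holds for all states.

By Lemma \ref{lemBox}, $|\pi|-1\in U_\pi(y)$ iff $\pi$ is non-empty, and likewise for $\pi'$. Hence either both sequences are empty, and we are done, or neither is. In the second case, delete their last messages to obtain $\pi_0$ and $\pi'_0$. The formula $\Ex_y(\lag_{a,1}\land\M_a(w_x\land\theta))$ is true at $(x,\pi,|\pi|)$ iff $\theta$ is true at $(x,\pi_0,|\pi_0|)$, and likewise for $\pi'$. By the induction hypothesis, $\pi_0$ and $\pi'_0$ have the same profile. So $|\pi|=|\pi'|$, and \eqref{eqLag} gives $U_\pi=U_{\pi'}$.
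\end{proof}

Fix $\phi\in\lang$ and let $\ell$ be its length in symbols. Let $\Seq$ be the finite set of sequences of subformulas of $\phi$ whose lengths sum to at most $\ell$. It contains every sequence of new messages that arises in evaluating $\phi$.

\begin{definition}[Guesses and rows]
A \emph{guess} consists of finite sets $G_{\rho,\chi}\subseteq\mathbb N$ for $\rho\chi\in\Seq$, and finite sets $D_{\rho,\rho'}\subseteq\mathbb N$ for $\rho,\rho'\in\Seq$ with $|\rho|=|\rho'|$. A \emph{row} consists of a level $n$, a start $l\le n^-$, and sets $v_{\rho,p}\subseteq[0,n+|\rho|]$ for $\rho\in\Seq$ and atoms $p$ of $\phi$.

Given a guess and a row, define $\rho,m\Vdash\chi$, for $\rho\chi\in\Seq$ and $m\le n+|\rho|$, by the classical Boolean clauses and
\[
\begin{array}{lcl}
\rho,m\Vdash p&\text{iff}&m\in v_{\rho,p}\\
\rho,m\Vdash\dia a\chi&\text{iff}&m<n+|\rho|\text{ and }\rho,m+1\Vdash\chi\\
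\rho,m\Vdash\dia\psi\chi&\text{iff}&\rho,m\Vdash\psi\text{ and }\rho\psi,m\Vdash\chi\\
\rho,m\Vdash\M_a\chi&\text{iff}&m\le n\text{ and }m\in G_{\epsilon,\chi},\text{ or }m>n\text{ and }n\in G_{\rho|(m-n),\chi}.
\end{array}
\]
The \emph{windows} of the row are $Y_\epsilon:=[l,n]$ and $Y_{\rho\psi}:=\up_{n+|\rho|+1}\{m\in Y_\rho\mid\rho,m\Vdash\psi\}$. The row \emph{meets} $(\rho,\chi)$ if $n+|\rho|\in Y_\rho$ and $\rho,n+|\rho|\Vdash\chi$. It \emph{separates} $\rho$ and $\rho'$ if $Y_{\rho|j}\ne Y_{\rho'|j}$ for some $j$.
\end{definition}

A row describes one state after $n$ messages of the given history, followed by new messages $\rho$. The set $D_{\rho,\rho'}$ lists levels at which $\rho$ and $\rho'$ lead to different profiles. A row is \emph{safe} if
\begin{itemize}
\item[(S1)] $n\in G_{\rho,\chi}$ whenever the row meets $(\rho,\chi)$, and
\item[(S2)] $v_{\rho,p}=v_{\rho',p}$ for all $p$ whenever $n\notin D_{\rho,\rho'}$.
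\end{itemize}
Increasing the start leaves $\Vdash$ unchanged and can only shrink the windows, so it preserves safety. A row is \emph{grounded} if it is safe and, for each $m<n$, there is a safe row of level $m$ with start $\min(l,m^-)$. A guess is \emph{successful} if
\begin{itemize}
\item[(C0)] some grounded row has $\epsilon,m\Vdash\phi$ for some $m\in Y_\epsilon$;
\item[(C1)] whenever $n\in G_{\rho,\chi}$, some grounded row of level $n$ meets $(\rho,\chi)$;
\item[(C2)] whenever $n\in D_{\rho,\rho'}$, some grounded row of level $n$ separates $\rho$ and $\rho'$.
\end{itemize}

\begin{lemma}\label{lemGuess}
The formula $\phi$ is realisable iff there is a successful guess.
\end{lemma}

\begin{proof}
Given $\sigma$ and $\tau$, we write $\sigma_{n,\rho}$ for $\sigma|n$ followed by the $\tau$-instances of the entries of $\rho$.

($\Rightarrow$) Let $\phi^\tau$ be true at a point with state $s$ and messages $\sigma$. We may restrict the model to the $\sim_a$-class of $s$. For $n\le|\sigma|$, put $n$ in $G_{\rho,\chi}$ if $\chi^\tau$ is true at some point $(t,\sigma_{n,\rho},n+|\rho|)$. Put $n$ in $D_{\rho,\rho'}$ if $\sigma_{n,\rho}$ and $\sigma_{n,\rho'}$ have different profiles.

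Whenever $U_{\sigma|n}(t)$ is a non-empty interval $[l,n]$, we have $l\le n^-$ by Lemma \ref{lemBox}. Let $r(t,n)$ be the row of level $n$ and start $l$ in which $v_{\rho,p}$ is the set of $m$ such that $(t,\sigma_{n,\rho},m)$ is a point satisfying $\tau(p)$. By induction on $\chi$ and Lemma \ref{lemCuts}(3), $\chi^\tau$ is true at a point $(t,\sigma_{n,\rho},m)$ iff $\rho,m\Vdash\chi$ in this row. By induction on $\rho$ and Lemma \ref{lemCuts}(2), $Y_\rho=U_{\sigma_{n,\rho}}(t)$. So (S1) holds, and (S2) follows from Lemma \ref{lemCuts}(4).

For $m<n$, Lemma \ref{lemBox} shows that $r(t,m)$ exists and has start at most $\min(l,m^-)$. Increasing this start shows that $r(t,n)$ is grounded. Conditions (C0)--(C2) now follow from the definition of the guess.

($\Leftarrow$) Let $W$ be a finite set of grounded rows containing witnesses for (C0)--(C2). For $t\in W$, with level $n_t$ and start $l_t$, put $r(t,n_t):=t$. For each $n<n_t$, choose a safe row $r(t,n)$ of level $n$ and start $\min(l_t,n^-)$. Let $\mathcal C$ be the cut frame on $W$ of height $N:=\max_tn_t$, with universal relation, in which $U_n(t)$ is $B_n(l_t)$ for $n\le n_t$ and is empty otherwise. Take $M_{\mathcal C}$ and $\sigma$ from Lemma \ref{lemReal}.

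For $n\le N$ and $\rho\in\Seq$, define the \emph{intended profile} $\Pi_{n,\rho}$. It is the profile of $\sigma|n$, followed by the maps
\[
(t,i)\mapsto\begin{cases}\text{the window }Y_{\rho|j}\text{ of }r(t,n)&\text{if }n\le\min(i,n_t)\\ \emptyset&\text{otherwise}\end{cases}
\]
for $j=1,\dots,|\rho|$. For $j=0$ the same expression gives $U_{\sigma|n}$. Points with an intended profile are regular.

The regular points with at most $N+\ell$ messages have finitely many types. By Lemma \ref{lemSep}, every set of these types is defined, among those points, by a formula. Choose $\tau(p)$ so that, at every point of type $((t,i),\Pi_{n,\rho},m)$,
\begin{equation}\label{eqTau}
\tau(p)\text{ is true}\quad\text{iff}\quad m\in v_{\rho,p}\text{ in }r(t,n).
\end{equation}
We must check that these requirements do not conflict. Suppose the profile of such a point is both $\Pi_{n,\rho}$ and $\Pi_{n',\rho'}$. The least $i'$ for which its last map is non-empty at $(t,i')$ equals both $n$ and $n'$. So $n=n'$ and $|\rho|=|\rho'|$. Comparing the maps at the states $(u,N)$ shows that no row $r(u,n)$ separates $\rho$ and $\rho'$. By (C2), $n\notin D_{\rho,\rho'}$. By (S2), the two requirements agree.

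We now prove the following by induction on $\chi$. If $\rho\chi\in\Seq$ and $\sigma_{n,\rho}$ has profile $\Pi_{n,\rho}$, then $\chi^\tau$ is true at a point $((t,i),\sigma_{n,\rho},m)$ iff $\rho,m\Vdash\chi$ in $r(t,n)$.
\begin{itemize}
\item For atoms this is \eqref{eqTau}. The Boolean cases and the case $\dia a\chi$ are immediate.
\item Case $\dia\psi\chi$. The induction hypothesis for $\psi$ applies at all points with messages $\sigma_{n,\rho}$. By Lemma \ref{lemCuts}(2), $\sigma_{n,\rho\psi}$ therefore has profile $\Pi_{n,\rho\psi}$. So the induction hypothesis for $\chi$ applies to it, and the two clauses agree.
\item Case $\M_a\chi$. Let $(n',\rho')$ be $(m,\epsilon)$ if $m\le n$, and $(n,\rho|(m-n))$ otherwise. The first $m$ messages of $\sigma_{n,\rho}$ form $\sigma_{n',\rho'}$, which has profile $\Pi_{n',\rho'}$. By Lemma \ref{lemCuts}(3) and the induction hypothesis, $\M_a\chi^\tau$ is true iff some row $r(u,n')$ meets $(\rho',\chi)$. By (S1) and (C1), this holds iff $n'\in G_{\rho',\chi}$, that is, iff $\rho,m\Vdash\M_a\chi$.
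\end{itemize}
Since $\sigma_{n,\epsilon}$ has profile $\Pi_{n,\epsilon}$, the row given by (C0) yields a point satisfying $\phi^\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmClass}]
A guess is a fixed tuple of finite sets, and a row is two numbers together with a fixed tuple of finite sets. As $\Seq$ is finite and each $|\rho|$ is a constant, the definitions of $\Vdash$ and $Y_\rho$ unfold into WS1S formulas. So the existence of a successful guess is a WS1S sentence computable from $\phi$. By Lemma \ref{lemGuess}, the single-agent laws are decidable. The other cases are Proposition \ref{propDec} and Section \ref{secUndec}.
\end{proof}

\section{Comparison to other works}\label{secComp}

\paragraph*{Always-validities.}
The closest work is \cite{BDL}. Its axiomatisation contains an axiom of permanence for atoms, and it does not consider which formulas survive substitution. Our negative results concern laws. They do not imply that AA$^\ast$ itself is undecidable, since a law has infinitely many instances.

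Two auxiliary statements in the October 2025 version of \cite{BDL} conflict with the present paper. Neither is used in the completeness proof given there.

First, its Section 3 remarks that $\epsilon$-validity and always-validity agree on $\lml$. Example \ref{exT} shows that this fails for two agents. The conclusion drawn from the remark, that $[a]\bot$ has no epistemic equivalent, remains true, because $(s,\epsilon)$ and $(s,\top)$ satisfy the same formulas of $\lml$.

Second, its Section 5 states that, with a single agent, no formula detects an initial $\top.a$. This would contradict Lemma \ref{lemSep}. For a direct counterexample, take $s\sim_at$ with $q$ true only at $s$, and let $\psi:=q\lor\dia a\top$. Then $[\psi.a]K_aq$ is true at $(s,\epsilon)$. It is false at $(s,\top.a)$, because $\top.\psi.a.a$ is executable at $t$. Since $[a]\bot\land K_a[\psi.a]q$ holds at $(s,\top.a)$, the suggestion made there of replacing $\mathsf{empty}$ by $[a]\bot$ makes the axiom ($\mathsf{empty}$!) unsound. The undefinability of the empty history for one agent remains true: in a one-state model, truth depends only on the number of unread messages.

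\paragraph*{Schematic validity.}
Van Benthem \cite{vB} asked about the substitution-closed validities of PAL. Holliday, Hoshi and Icard proved them decidable and axiomatised them, for infinitely many agents \cite{HHI12,HHI13}. We take from their work the idea of letting atoms vary with the updates and then simulating such atoms by formulas in an enlarged model. Theorem \ref{thmClass} shows that the corresponding problem for always-validity in the asynchronous logic is undecidable already for two agents. Outside dynamic epistemic logic, Medvedev's logic, which is the schematic fragment of inquisitive logic, has recently been shown undecidable \cite{AK,Paw}.

\paragraph*{Cuts and many-dimensional modal logics.}
Triples of a state, a message sequence and a cut come from \cite{KMS}, where agents also imagine messages they have not received. Cut frames resemble products of a linear order with an epistemic frame, and three general methods from that area are used above. Tiling with two commuting modalities and a universal one is classical; see \cite{GKWZ}. Reducing satisfiability to a monadic theory of time follows \cite{HWZ}. Two-dimensional logics that need axioms of unbounded depth were found by Kurucz and Marcelino \cite{KM}. We borrow these methods, but use no theorem about products. In cut frames, movement in time and movement between states are combined in the single relation $R_a$, and how far back that relation reaches depends on the state.

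\section{Conclusion and future research}

With two or more agents, the laws of asynchronous knowledge form a decidable normal modal logic strictly between \textbf{KD45} and \textbf{S5} that has no axiomatisation of bounded depth. The laws cease to be recursively enumerable when we add receiving for three agents, or sending and receiving for two. Both thresholds are exact.

Our decision procedures go through WS1S, and we have not determined the complexity of the decidable cases. It would also be useful to have a transparent infinite list of axioms for $\Lambda_\A$, and to know whether finitely many atoms suffice for one. Finally, we have not treated the language with sending but without receiving, nor the formulas all of whose instances are merely $\epsilon$-valid.

\begin{thebibliography}{99}

\bibitem{AK} R.~N. Almeida and S.~B. Knudstorp. Medvedev logic is undecidable. arXiv:2609.13359, 2026.

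\bibitem{AA} P.~Balbiani, H.~van Ditmarsch, and S.~Fern\'andez Gonz\'alez. Asynchronous announcements. \emph{ACM Transactions on Computational Logic}, 23(2), 2022.

\bibitem{BDL} P.~Balbiani, H.~van Ditmarsch, and C.~Lerouvillois. Axiomatisation for an asynchronous epistemic logic with sending and receiving messages. arXiv:2510.02890, 2025.

\bibitem{vB} J.~van Benthem. Open problems in logical dynamics. In \emph{Mathematical Problems from Applied Logic I}. Springer, 2006.

\bibitem{Buchi} J.~R. B\"uchi. Weak second-order arithmetic and finite automata. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 6:66--92, 1960.

\bibitem{Elgot} C.~C. Elgot. Decision problems of finite automata design and related arithmetics. \emph{Transactions of the American Mathematical Society}, 98:21--51, 1961.

\bibitem{vEB} P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, pages 331--363. Marcel Dekker, 1997.

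\bibitem{GKWZ} D.~Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{HM} J.~Y. Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54:319--379, 1992.

\bibitem{HWZ} I.~Hodkinson, F.~Wolter, and M.~Zakharyaschev. Decidable fragments of first-order temporal logics. \emph{Annals of Pure and Applied Logic}, 106:85--134, 2000.

\bibitem{HHI12} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. A uniform logic of information dynamics. In \emph{Advances in Modal Logic 9}. College Publications, 2012.

\bibitem{HHI13} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. Information dynamics and uniform substitution. \emph{Synthese}, 190:31--55, 2013.

\bibitem{KMS} S.~Knight, B.~Maubert, and F.~Schwarzentruber. Reasoning about knowledge and messages in asynchronous multi-agent systems. \emph{Mathematical Structures in Computer Science}, 29(1):127--168, 2019.

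\bibitem{KM} A.~Kurucz and S.~Marcelino. Non-finitely axiomatisable two-dimensional modal logics. \emph{Journal of Symbolic Logic}, 77(3):970--986, 2012.

\bibitem{Paw} P.~Pawlowski. Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576, 2026.

\bibitem{Plaza} J.~A. Plaza. Logics of public communications. In \emph{Proceedings of the 4th ISMIS}, pages 201--216, 1989.

\end{thebibliography}

\end{document}
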